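# Relatively Meaningful Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desolneux, Moisan and Morel suggested comparing the number of false alarms of a geometric event with the number of events, at least as improbable, that the image really contains. We call the event *relatively ε-meaningful* when the ratio is at most ε ≤ 1, and we ask how often pure noise contains one. Throughout, noise has independent pixels and events are scored by binomial tails with a common precision $p$. For any family of $m$ events, however they overlap, the probability is at most $C_p\,\varepsilon\ln^4(2+\ln(m/\varepsilon))$; the classical bound is of order $\varepsilon\ln m$. For alignments it is at most $C_p\,\varepsilon$, for every image size and every weighting of the segments. With equal weights, $p<1/2$ and ε fixed, it is at most $\varepsilon+o(1)$ in large images. Some loss is unavoidable in general: for $p=1/16$ we construct weighted families that lose a factor of order at least $\ln\ln\ln m$. We deduce bounds on the proportion of false detections, and a polylogarithmic weak (1,1) bound for averages over Hamming balls.

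**Keywords:** alignment, Helmholtz principle, false discovery rate, maximal inequality

## 1. Introduction

A detector based on the Helmholtz principle examines $m$ candidate structures. For each candidate $s$ it computes the probability $P_s$ that noise would do at least as well. It keeps $s$ when the number of false alarms

$$NF(s)=m\,P_s$$

is at most ε (see Desolneux et al., 2000, 2008). The guarantee is an expectation, so no knowledge of the dependence between candidates is needed. The drawback is that each candidate is judged alone.

*Example and Discussion.* Take a $512\times512$ image, $m\simeq512^4$ segments and precision $1/16$. A perfectly aligned dash of eight points has $NF\simeq16$ and is rejected. An image containing ten thousand such dashes is still not a plausible accident.

Desolneux et al. (2000) saw this. Their Remark (\*) proposes to compare $NF(s)$ with the observed number of segments at least as improbable as $s$. It justifies the comparison by Markov's inequality, at a probability level α given in advance. But the level $\alpha=P_s$ is read from the image. This is an a posteriori choice, of the kind the same paper warns against. To allow it, we must control the count at all levels at once.

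In statistics this rule is the test of Simes (1986), on which the procedure of Benjamini and Hochberg (1995) rests. Its false alarm probability is at most ε under independence and under positive regression dependence (see Sarkar, 1998; Benjamini and Yekutieli, 2001). It is $O(\varepsilon)$ under negative dependence (see Chi et al., 2025). Under arbitrary dependence the bound is $\varepsilon(1+\frac12+\dots+\frac1m)$, and this can be attained (see Hommel, 1983). Alignments are dependent in both ways. Collinear segments support each other, while crossing segments compete for their common pixel. Only the last bound was therefore available. For the exponentially large families used to describe curves, its factor $\ln m$ grows like the length of the curves.

We show that binomial tests on independent pixels are far from this worst case. The loss is at most a power of $\ln\ln(m/\varepsilon)$ for every family (Theorem 1). It is bounded for alignments (Theorem 2), and unbounded for some weighted families (Theorem 3).

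The question contains a problem of harmonic analysis. When the candidates are all the words of length $l$, it asks for the weak (1,1) norm of the maximal function over Hamming balls. This is a discrete analogue of the problem of Stein and Strömberg (1983). Dimension-free $L^2$ bounds are known on the hypercube (see Harrow et al., 2014), but the weak (1,1) bounds that we know of are polynomial in $l$. We obtain $O(\ln^3 l)$.

Several ideas come from earlier work. Energy estimates for truncations of $L^1$ solutions go back to Boccardo and Gallouët (1989), and square functions for symmetric semigroups to Stein (1970). We also recall, and cite only from memory, a recent announcement by Spector and Stockdale of a logarithmic weak-type bound for the Euclidean heat semigroup. Lemma 3 is a statement of that kind. The extra difficulty here is that counts at sharp thresholds do not form a semigroup, and Lemma 2 overcomes it. Lemma 4 perturbs the usual argument for positive dependence. The counterexample adapts a mechanism of Ornstein (1968) and Tao (2015).

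Section 2 gives the definitions and the three theorems, and Section 3 their consequences. Sections 4, 5 and 6 prove the theorems in turn. Estimates on the binomial law are collected in the Appendix.

## 2. Definition of Relatively Meaningful Events

### 2.1. Probabilistic Model

A *noise image* is a finite family of independent random variables $\theta_x$, indexed by pixels. Fix $0<p<1$. A *test* $s$ consists of a support $S_s$ of $l_s\ge1$ pixels and, for each $x\in S_s$, a set $A_{s,x}$ with $\mathbb P[\theta_x\in A_{s,x}]=p$. The pixel $x$ is *aligned* with $s$ if $\theta_x\in A_{s,x}$. Let $K_s$ be the number of aligned pixels, and put

$$b(k)=b(k,l)=\binom lk p^k(1-p)^{l-k},\qquad P(k,l)=\sum_{j\ge k}b(j,l),\qquad P_s=P(K_s,l_s).$$

In noise, $\mathbb P[P_s\le\alpha]\le\alpha$. A *family* consists of $m$ tests with weights $\mu_s>0$ of sum at most 1. Nothing is assumed on how the supports or the sets $A_{s,x}$ overlap.

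For *alignments*, the pixels form an $N\times N$ grid and $\theta_x$ is uniform on the circle. A segment is an ordered pair $(y,z)$ of distinct pixels. Its support is any fixed set of at least $|y-z|/4$ pixels within distance 2 of $[y,z]$. Its set $A_{s,x}$ is the arc of length $2\pi p$ centred on the direction of $z-y$.

We need all the directions to be independent, and not only those at distance larger than 2. This holds in Gaussian white noise if directions are computed on disjoint $2\times2$ blocks, each block counting as one pixel.

### 2.2. Definition of Relative Meaning

For $0<\alpha\le1$ let

$$R(\alpha)=\sum_s\mu_s\mathbf 1_{\{P_s\le\alpha\}},\qquad F(\alpha)=\frac{R(\alpha)}\alpha,\qquad M=\sup_\alpha F(\alpha).$$

**Definition 1** (Relatively ε-meaningful event). A test $s$ is relatively ε-meaningful if $P_s\le\varepsilon R(P_s)$.

With $\mu_s=1/m$ this reads $NF(s)\le\varepsilon\,\#\{t:P_t\le P_s\}$. The supremum $M$ is attained at one of the $P_s$. So the image contains a relatively ε-meaningful test exactly when $M\ge1/\varepsilon$.

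### 2.3. False Alarm Bounds

The following statements concern a noise image.

**Theorem 1** (Arbitrary families). *For any family of $m$ tests of lengths at most $L$, and any $\lambda\ge1$,*

$$\mathbb P[M\ge\lambda]\le C_p\,\frac{\ln^4\Lambda}{\lambda},\qquad\Lambda=2+\min\big(L,\ \ln(\lambda m)\big).$$

*If all tests have the same length, the exponent 4 can be replaced by 3.*

**Theorem 2** (Alignments).

1. *For every $N$, every weighted family of segments and every $\lambda\ge1$, we have $\mathbb P[M\ge\lambda]\le C_p/\lambda$.*
2. *Let $p<1/2$, and take all the segments with equal weights. Then $\limsup_{N\to\infty}\mathbb P[M\ge\lambda]\le1/\lambda$ for each $\lambda\ge1$.*

**Theorem 3** (No universal constant). *For $p=1/16$ there are $c>0$ and a sequence of weighted families, with $m\to\infty$, such that $\mathbb P[M\ge c\ln\ln\ln m]\to1$.*

## 3. Properties of Relative Meaning

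### 3.1. Proportion of False Detections

Suppose that the image agrees with a noise image on a set of pixels, the background, and is arbitrary elsewhere. A test is *false* if its support lies in the background. Choose from the image, in any way, a level $\hat\alpha$ with $F(\hat\alpha)\ge1/\varepsilon$, and report the tests with $P_s\le\hat\alpha$. The largest such level gives the Benjamini–Hochberg procedure. Let $Q$ be the weighted proportion of false tests among those reported, with $Q=0$ if there is no such level.

**Proposition 1.** *If $\mathbb P[M\ge\lambda]\le C/\lambda$ in noise for $1\le\lambda\le1/\varepsilon$, then $\mathbb P[Q\ge\lambda\varepsilon]\le C/\lambda$ for these λ, and*

$$\mathbb E\,Q\le\varepsilon\big(1+C\ln(1/\varepsilon)\big).$$

*Proof.* We use the linking argument of Su (2018). Let $M$ be computed on the noise image. The reported false tests weigh at most $\hat\alpha M$, so $Q\le\min(1,\varepsilon M)$. Integrating the tail of $M$ gives the expectation. ∎

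Thus the false discovery rate for alignments has a bound that does not depend on the image size.

### 3.2. Power

Let the weights sum to 1. Plant a structure by drawing $s$ with probability $\mu_s$ and aligning its pixels independently with probability $q_s\ge p$. Given which pixels are aligned, the image is distributed as in noise.

**Proposition 2.** *Suppose that some detector has false alarm probability $\beta_0$ and misses the planted structure with probability $\beta_1$. For $\lambda\ge1$, the rule $M\ge\lambda$ misses it with probability at most $\beta_1+\beta_0\big(1+\lambda\ln(\lambda/\min_s\mu_s)\big)$. If $l_s$ and $q_s$ do not depend on $s$, the bound improves to $\beta_1+\lambda\beta_0$.*

*Proof.* The likelihood ratio is $\mathcal L=\sum_s\mu_sf_s(K_s)$, where $f_s$ is nonnegative, nondecreasing and of mean 1. So $f_s(K_s)$ is a convex combination of the variables $\mathbf 1_{\{K_s\ge k\}}/P(k,l_s)$. In the second case the combination does not depend on $s$, and $\mathcal L\le M$.

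In general, $R(\alpha)=0$ for $\alpha<\min_s\mu_s/M$, so

$$\mathcal L\le\sum_s\frac{\mu_s}{P_s}=1+\int_0^1\frac{R(\alpha)}{\alpha^2}\,d\alpha\le1+M\ln\frac M{\min_s\mu_s}.$$

The miss probability is at most $\beta_1$ plus the integral of $\mathcal L$, in noise, over the event that $M<\lambda$ and the other detector fires. ∎

Consider segments of one length and one contrast $q$, with any prior on their position. Whenever some detector has both errors tending to zero, so does the rule $M\ge\lambda$ with λ growing slowly enough. The statistic $M$ does not use $q$.

### 3.3. Hamming Balls

**Corollary 1.** *Fix an alphabet of $r\ge2$ letters. On words of length $l$, the centred maximal operator over Hamming balls has weak (1,1) norm at most $C_r\ln^3(l+2)$.*

*Proof.* Let $f\ge0$ have mean 1. Take $p=1/r$ and one test for each word $z$ with $f(z)>0$, of weight $r^{-l}f(z)$. Then $F(P(l-j,l))$ is the average of $f$ over the ball of radius $j$ around the image. Apply Theorem 1. ∎

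## 4. Arbitrary Families

In this section $c,C$ depend only on $p$. A large number $h$, also depending only on $p$, is chosen in Section 4.3, and $C_h$ may depend on it. We take $n\ge n_0(p,h)$ and study the levels $\alpha\in[e^{-2n},e^{-n}]$. Put

$$\delta=\frac hn,\qquad W=h^2\ln n,\qquad\kappa(\tau)=\frac1{\pi W\cosh(\tau/W)}.$$

Then $\int\kappa=1$ and $|\kappa'|\le\kappa/W$.

### 4.1. Smoothing the Count

Only lengths with $p^l\le e^{-n}$ can reach these levels. For such a length put

$$a=\sqrt{n/l}\le C,\qquad\tau_k=a(pl-k),\qquad I=\{0\le k\le l:\ -2n\le\tau_k\le-c_0n\},$$

where $c_0$ comes from Lemma 5 of the Appendix. For a test of this length define

$$v_s(k)=\frac{\mathbf 1_{\{K_s=k\}}}{b(k)},\qquad u_s(\tau)=a\sum_{k\in I}\kappa(\tau-\tau_k)\,v_s(k).$$

Split the tests into at most $n^4+1$ *classes*: one for each length below $n^4$, and one for all other lengths. Fix a class, of total weight ν, and let $u=\sum\mu_su_s$ over that class. Since $\mathbb E\,v_s(k)=1$,

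$$\mathbb E\,u(\tau)\le2\nu,\qquad\mathbb E\int u\le3n\nu,\qquad|u'|\le u/W.\tag{1}$$

Let $k_\alpha$ be the least $k\le l$ with $P(k,l)\le\alpha$, if there is one. Lemma 5 gives

$$\alpha^{-1}\mathbf 1_{\{P_s\le\alpha\}}\le CW\,u_s(\tau_{k_\alpha})+e^{2n}\mathbf 1_{\{\tau_{K_s}<-2n\}}.$$

By Hoeffding's inequality the last term has mean at most $e^{-6n}$. Lemma 5 also shows that $\tau_{k_\alpha}$ varies by at most $C$ within a class. So the contribution $F_{\rm cl}$ of the class to $F$ satisfies

$$\sup_{e^{-2n}\le\alpha\le e^{-n}}F_{\rm cl}(\alpha)\le CW\sup_\tau u(\tau)+X,\qquad X\ge0,\quad\mathbb E X\le\nu.\tag{2}$$

### 4.2. Resampling Acts as a Shift

Let $T$ be the Markov operator that redraws each pixel independently with probability δ. It is self-adjoint on $L^2$, with spectrum in $[0,1]$. We write $\mathbb E'$ for expectation over auxiliary randomness independent of the image. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $d\tau\otimes\mathbb P$.

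**Lemma 1.** *There is a random step function $\tau\mapsto Y_\tau$, with jumps in a fixed finite set and expected total variation at most $2h$, such that, with $\bar Y_\tau=\mathbb E'Y_\tau$,*

$$c_0h\le\bar Y_\tau\le2h,\qquad|\bar Y_\tau-\bar Y_{\tau'}|\le1+\tfrac12|\tau-\tau'|,\qquad\mathbb E'e^{|Y_\tau-\bar Y_\tau|/\sqrt h}\le6,\tag{3}$$

$$\|Tu-\bar u\|_1\le C_h\nu,\qquad\text{where }\bar u(\tau)=\mathbb E'u(\tau+Y_\tau).\tag{4}$$

*Proof.* First take a single length $l$. Mark each of $l$ sites with probability δ, and give each marked site a fresh Bernoulli($p$) value. Start with ones on the first $k$ sites and zeros elsewhere, and let $j(k)$ be the number of ones after the change. Then $j(k+1)-j(k)$ is 0 if site $k+1$ is marked, and 1 otherwise.

The law of $j(k)$ is the transition law of $K_s$ under $T$. It is reversible for $b$, so

$$Tv_s(k)=\mathbb E'v_s(j(k)).$$

Put $Y_\tau=\tau_{j(k)}-\tau_k$, where $k\in I$ has $\tau_k$ nearest to τ. Its mean is $\delta|\tau_k|$. The difference $Y_\tau-\bar Y_\tau$ is a sum of independent centred terms, bounded by $a\le\sqrt h$, of total variance at most $a^2l\delta=h$. This gives (3). The total variation $V$ of $Y$ is $a$ times a binomial variable, and $\mathbb E'V\le2h$.

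We have $Tu_s(\tau)=\mathbb E'\,a\sum_{k\in I}\kappa(\tau-\tau_k)\,v_s(j(k))$. We modify this sum twice.

First replace $\kappa(\tau-\tau_k)$ by $\kappa(\tau+Y_\tau-\tau_{j(k)})$. The argument moves by $|Y_\tau-Y_{\tau_k}|$. This is $a$ times a binomial variable with parameter δ and at most $|\tau-\tau_k|/a+1$ trials. The cost in $\|\cdot\|_1$ is at most

$$a|I|\int\kappa(z)\big(e^{2\delta(|z|+a)/W}-1\big)\,dz\le Cn\delta=Ch.$$

Next replace the multiset $\{j(k):k\in I\}$ by $I$, which yields $\mathbb E'u_s(\tau+Y_\tau)$. At most $(V+|Y_{-\infty}|+|Y_{+\infty}|)/a$ terms change. Each costs

$$a\int\kappa(\tau+Y_\tau-\tau_j)\,d\tau\le a(1+V\sup\kappa).$$

The variables $V$ and $Y_{\pm\infty}$ have second moments at most $C_h$. Summing over $s$ proves (4) for a single length.

Now take the class of lengths $l\ge n^4$, where $a\le n^{-3/2}$. We use the mean central limit theorem (see Goldstein, 2010). It says that a sum of independent centred $X_i$, of variance $\sigma^2$, is within Wasserstein-1 distance $\sigma^{-2}\sum\mathbb E|X_i|^3$ of the Gaussian law with that variance. Here this distance is at most $a$. Since $k/l=p+O(a)$ on $I$, the mean and standard deviation of $Y_\tau$ do not depend on $l$, up to $C_h/n$. So any two lengths of the class give laws of $Y_\tau$ within distance $C_h/n$.

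Use the function $Y$ of one length for the whole class. By (1), $\mathbb E|u_s(\tau+y)-u_s(\tau+y')|\le2|y-y'|$, so the interval $[-2n,0]$ contributes a further error $C_h$ per unit weight. On each remaining half-line the laws do not depend on τ. There we use $\|u_s(\cdot+y)-u_s(\cdot+y')\|_1\le3n|y-y'|$. ∎

### 4.3. An Energy Estimate

Here and in Lemma 3, ν may be any positive number. Put

$$g=(1+u)^{-1/2},\qquad w=1-g^2\le u,\qquad\hat g=(1+Tu)^{-1/2},\qquad\bar g=(1+\bar u)^{-1/2},$$

$$G=T(g^2)-\hat g^2,\qquad H=\mathbb E'g^2(\tau+Y_\tau)-\bar g^2,\qquad\rho=\hat g^2-\bar g^2.$$

Jensen's inequality gives $Tg\ge\hat g$, $\mathbb E'g(\tau+Y_\tau)\ge\bar g$ and $G,H\ge0$. By (4), $\|\rho\|_1\le C_h\nu$. From the definitions,

$$\mathbb E'w(\tau+Y_\tau)=Tw+G-H+\rho.$$

Hence the flux $\Phi(\tau)=\mathbb E'\int_\tau^{\tau+Y_\tau}w(t)\,dt$ satisfies

$$d\Phi=(T-\mathrm{Id})\,w\,d\tau+\sigma,\qquad\sigma=(G-H+\rho)\,d\tau+\text{jumps}.\tag{5}$$

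The jumps come from those of $Y$. By (1), their expected total size is at most $4h\nu$.

**Lemma 2.** *If $h$ is large enough, then $\|G\|_1+\mathbb E|\sigma|(\mathbb R)\le C_h\nu$.*

*Proof.* Let $D=\|g'\|_2^2$, which is finite by (1). We compare the drift of $Y$, of order $h$, with its spread, of order $\sqrt h$.

*Balance.* Take expectations in (5) and integrate over $\mathbb R$. The term in $T-\mathrm{Id}$ has mean zero and Φ vanishes at infinity. Therefore

$$\|G\|_1\le\|H\|_1+C_h\nu.\tag{6}$$

*The spread.* The function $x\mapsto1/(1+x)$ exceeds its tangent at $y$ by

$$\Delta(x,y)=\frac{(x-y)^2}{(1+x)(1+y)^2}=(g_x-g_y)^2\Big(1+\frac{g_y}{g_x}\Big)^2,\qquad g_x=(1+x)^{-1/2}.$$

Let $H^*=\mathbb E'\Delta\big(u(\tau+Y_\tau),u(\tau+\bar Y_\tau)\big)$. Then $H^*=H+\Delta\big(\bar u,u(\tau+\bar Y_\tau)\big)\ge H$. With $Z=|Y_\tau-\bar Y_\tau|$, (1), the Cauchy–Schwarz inequality and (3) give

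$$H^*\le4\,\mathbb E'\Big[Ze^{Z/W}\!\int_{|t-\tau-\bar Y_\tau|\le Z}\!g'(t)^2dt\Big]\le C\sqrt h\int e^{-|t-\tau-\bar Y_\tau|/(2\sqrt h)}g'(t)^2\,dt.$$

By (3), the set of τ with $|t-\tau-\bar Y_\tau|\le r$ has diameter at most $4r+2$. Integrating in τ,

$$\|H\|_1\le\|H^*\|_1\le ChD.\tag{7}$$

*The drift.* We pass from $g(\tau)$ to $g(\tau+\bar Y_\tau)$ in five steps. Since $(1-x)^2\le1-x^2$ on the spectrum of $T$,

$$\|g-Tg\|_2^2\le\|T(g^2)-(Tg)^2\|_1\le\|G\|_1.\tag{8}$$

The other four steps are bounded pointwise:

$$(Tg-\hat g)^2\le G,\qquad(\hat g-\bar g)^2\le|\rho|,$$

$$\big(\bar g-\mathbb E'g(\tau+Y_\tau)\big)^2\le H,\qquad\big(\mathbb E'g(\tau+Y_\tau)-g(\tau+\bar Y_\tau)\big)^2\le H^*.$$

With (6) and (7), this gives $\|g(\tau+\bar Y_\tau)-g(\tau)\|_2^2\le ChD+C_h\nu$. By Taylor's formula, this difference is within $2h\int_\tau^{\tau+2h}|g''|$ of $\bar Y_\tau g'(\tau)$. Thus

$$c_0^2h^2D\le ChD+C_h\nu+32h^4\|g''\|_2^2.\tag{9}$$

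*The second derivative.* For $|y|\le W$, the number $\kappa(\tau+iy)$ has positive real part and modulus at most $2\kappa(\tau)$. So $f=1-g$ extends holomorphically to this strip. There $|f|\le\min(2,|u|/2)$, whence $|f(\tau+iy)|^2\le2u(\tau)$. Shifting the contour and using Plancherel's theorem,

$$\int|\mathcal Ff(\omega)|^2e^{2W|\omega|}\,d\omega\le4\int u.$$

For $|\omega|\ge h^{-2}$ we have $\omega^4e^{-2W|\omega|}\le n^{-2}$. Splitting the frequencies at $h^{-2}$ gives

$$\|g''\|_2^2\le h^{-4}D+12\nu/n.$$

Now (9) becomes $c_0^2h^2D\le(Ch+32)D+C_h\nu$, where $C$ does not depend on $h$. For large $h$ we get $D\le C_h\nu$. The lemma follows from (6) and (7). ∎

We fix such an $h$, with $c_0h\ge4$, and drop it from the constants.

### 4.4. The Maximal Inequality

**Lemma 3.** *For all $\lambda>0$, we have $\mathbb P[\sup u\ge\lambda]\le C\nu\ln n/\lambda$.*

*Proof.* Rescale the weights so that $\lambda=1$. If $u(\tau)\ge1$, then $w(\tau)\ge1/2$. Since $|w'|\le1/W$, we then have $\Phi(\tau)\ge\bar Y_\tau/2-\mathbb E'Y_\tau^2/W\ge1$. So it suffices to bound $\mathbb P[\sup\Phi\ge1]$.

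Let $\mathcal E(f)=\int\mathbb E[f\,(\mathrm{Id}-T)f]\,d\tau$ be the Dirichlet energy. The function $w$ is a 2-Lipschitz function of $g$. Using $1-x\le1-x^2$ and the last inequality of (8),

$$\mathcal E(w)\le4\mathcal E(g)\le4\|G\|_1\le C\nu.$$

By (3), $\Phi(\tau)$ is the integral of $w(\tau+y)$ against a deterministic kernel bounded by $Ce^{-c|y|}$. Minkowski's inequality gives $\mathcal E(\Phi)\le C\nu$ and $\|\Phi\|_1\le Cn\nu$.

Let $J=\lceil\log_2n\rceil$, $T_0=\mathrm{Id}$, and $T_i=T^{2^{i-1}}$ for $i\ge1$. Put $Q_i=T_i-T_{i+1}$ for $i<J$ and $Q_J=T_J$. These operators sum to the identity and have $L^1$ norm at most 2. As polynomials in $x\in[0,1]$, they satisfy $0\le Q_i(x)\le2e^{-2^{i-1}(1-x)}$, and $Q_i(x)\le2^i(1-x)$ for $i<J$. Hence

$$\sum_{i<J}2^{-i}Q_i(x)^2+\sum_{i\le J}2^iQ_i(x)^2(1-x)^2\le C(1-x).\tag{10}$$

By (5), for every τ,

$$|Q_i\Phi(\tau)|\le2^{-i}\int_\tau^{\tau+2^i}|Q_i\Phi|+\int_\tau^{\tau+2^i}|Q_i(\mathrm{Id}-T)w|+|Q_i\sigma|(\mathbb R).$$

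Summing over $i$, we get $\sup\Phi\le X_1+X_2$, where

$$X_1=\frac1n\int|Q_J\Phi|\,d\tau+\sum_{i\le J}|Q_i\sigma|(\mathbb R),$$

$$X_2=\sum_{i<J}2^{-i/2}\|Q_i\Phi\|_{L^2(d\tau)}+\sum_{i\le J}2^{i/2}\|Q_i(\mathrm{Id}-T)w\|_{L^2(d\tau)}.$$

Lemma 2 gives $\mathbb EX_1\le CJ\nu$. The Cauchy–Schwarz inequality and (10) give $\mathbb EX_2^2\le CJ\,(\mathcal E(\Phi)+\mathcal E(w))\le CJ\nu$. Finally $\mathbb P[\sup\Phi\ge1]\le2\,\mathbb EX_1+4\,\mathbb EX_2^2$. ∎

*Proof of Theorem 1.* By (2) and Lemma 3, the supremum of $F_{\rm cl}$ over $[e^{-2n},e^{-n}]$ reaches λ with probability at most $C\nu\ln^2n/\lambda$.

To add the classes we use an inequality of Stein and Weiss (1969). If $X_1,\dots,X_r\ge0$ satisfy $\mathbb P[X_i\ge\lambda]\le c_i/\lambda$ for all $\lambda>0$, then

$$\mathbb P\Big[\sum X_i\ge\lambda\Big]\le\frac{3+2\ln2r}{\lambda}\sum c_i.$$

Indeed, values below $\lambda/2r$ contribute at most $\lambda/2$, values above λ are handled by a union bound, and the rest by Markov's inequality.

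So $F$ reaches λ on $[e^{-2n},e^{-n}]$ with probability at most $C\ln^3n/\lambda$. For a single length the bound is $C\ln^2n/\lambda$.

For $\alpha\ge e^{-n_0}$, $F$ is bounded by a constant. No $P_s$ is below $p^L$. With probability at least $1-1/\lambda$, none is below $1/(\lambda m)$. It remains to sum over $O(\ln\Lambda)$ dyadic values $n\le C\Lambda$. ∎

## 5. Alignments

### 5.1. Two Geometric Properties

**Definition 2** (Conflict). The conflict of two tests $s,t$ is

$$\sum_{x\in S_s\cap S_t}\mathbb P[\theta_x\in A_{s,x}\setminus A_{t,x}].$$

**Proposition 3.** *Suppose that all conflicts are at most $D$, and that for every $l$ each pixel belongs to at most $(2l)^D$ tests of length at most $l$. Then $\mathbb P[M\ge\lambda]\le C(p,D)/\lambda$ for all weights and all $\lambda>0$.*

This implies the first part of Theorem 2. A segment of length at most $l$ through a pixel has both ends within distance $4l+2$ of it, so there are at most $(2l)^{15}$ of them. Two segments whose directions make an angle $0<\gamma<\pi$ share at most $36/\sin\gamma$ pixels. Their conflict is thus at most

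$$\frac{18\,\gamma}{\pi\sin\gamma},\tag{11}$$

and it vanishes for $\gamma=0$. For $\gamma\le\pi/2$ it is at most 9. Split the segments into four quadrants of directions and apply the proposition to each, with $\lambda/4$.

### 5.2. Record Levels

Fix $\lambda\ge1$ and $0<\eta\le1$. Put

$$F^*(\alpha)=\max_{\alpha\le\beta\le1}F(\beta),\qquad\varphi(\alpha)=\min\Big(\eta,\ \ln_+\frac{F^*(\alpha)}\lambda\Big).$$

The function φ is nonincreasing, and $\varphi(1)=0$. Since $R$ is nondecreasing, φ is 1-Lipschitz in $\ln\alpha$. Write $d\varphi$ for the positive measure $-\varphi'\,d\alpha$. It has mass η when $M\ge e^\eta\lambda$. It is carried by the *record levels*, those where $F(\alpha)=F^*(\alpha)\in[\lambda,e^\eta\lambda]$.

For a test $s$ of length $l$, write $B_k=P(k,l)$ and $\mathbb E_k=\mathbb E[\,\cdot\mid K_s\ge k]$. For $\alpha\in[B_k,B_{k-1})$, the event $P_s\le\alpha$ is the event $K_s\ge k$. So, for any random set $\mathcal A$ of levels,

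$$\mathbb E\int_{\mathcal A}\frac{\mathbf 1_{\{P_s\le\alpha\}}}\alpha\,d\varphi\le\sum_{k=1}^l\mathbb E_k\,d\varphi\big(\mathcal A\cap[B_k,B_{k-1})\big).\tag{12}$$

**Lemma 4.** *Let φ be built from tests whose conflicts with $s$ are at most $D$, and let $\psi(k)=\sum_{0\le j<k}1/(l-j)$. For $1\le k_1\le k_2\le l$,*

$$\sum_{k=k_1}^{k_2}\mathbb E_k[\varphi(B_k)-\varphi(B_{k-1})]\le\eta+\frac{2D}p\big(\mathbb E_{k_2}\psi(K_s)-\mathbb E_{k_1}\psi(K_s)\big).$$

*Proof.* Start from noise conditioned on $K_s=j$. Choose uniformly a non-aligned pixel of $s$, and redraw it conditioned to be aligned. The result is noise conditioned on $K_s=j+1$.

Given the starting image, a test $t$ loses an aligned pixel with probability at most $D/(p(l-j))$. Let β attain $F^*(\alpha)$, and let ξ be the fraction of $R(\beta)$ carried by the tests that lose a pixel. Then $\varphi(\alpha)$ decreases by at most $\min(1,-\ln(1-\xi))\le2\xi$. Hence

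$$j\longmapsto\mathbb E[\varphi(\alpha)\mid K_s=j]+\frac{2D}p\,\psi(j)$$

is nondecreasing. It follows that $(\mathbb E_k-\mathbb E_{k+1})\varphi(\alpha)\le\frac{2D}p(\mathbb E_{k+1}-\mathbb E_k)\psi(K_s)$.

The sum in the lemma is at most $\eta+\sum_{k_1\le k<k_2}(\mathbb E_k-\mathbb E_{k+1})\varphi(B_k)$, and the bounds telescope. ∎

### 5.3. Proof of Proposition 3

We may assume $\lambda\ge1$. Take $\eta=1$ and put $l^*=(C_1l)^6$, with $C_1$ large in terms of $p$. The *neighbours* of a test $s$ of length $l$ are the tests of length at most $l^*$ whose support meets $S_s$. Put $n_l=2l\,l^*(2l)^D$. At level α, call $s$

- *isolated* if its neighbours contribute at most $R(\alpha)/(2l)$ to $R(\alpha)$;
- *heavy* if $\mu_s\ge R(\alpha)/(4l^2n_l)$.

A given test is a neighbour of at most $l^*(2l)^D$ tests of length $l$. So at most $n_l$ tests of length $l$ are not isolated. The tests that are neither isolated nor heavy therefore weigh at most $\sum_lR(\alpha)/(4l^2)\le R(\alpha)/2$. Integrating over the record levels,

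$$\frac\lambda2\,\mathbb P[M\ge e\lambda]\le\sum_s\mu_s\,\mathbb E\int\frac{\mathbf 1_{\{P_s\le\alpha,\ s\text{ isolated or heavy}\}}}\alpha\,d\varphi.$$

We bound each expectation by a constant, using (12).

*Isolated levels.* Let $\varphi^-\le\varphi$ be computed without the neighbours of $s$. At an isolated record level, $\varphi^-\ge\varphi-1/l$. So such levels in $[B_k,B_{k-1})$ have $d\varphi$-measure at most

$$\varphi^-(B_k)-\varphi^-(B_{k-1})+1/l.$$

Let $\varphi^0$ be $\varphi^-$ computed after setting the pixels of $S_s$ to fixed values. It is independent of $K_s$. The change affects only tests $t$ longer than $l^*$, and moves $K_t$ by at most $l$. By Lemma 6(2), it moves $\ln\max(P_t,p^l)$ by at most $1/l$. Hence $|\varphi^--\varphi^0|\le1/l$ on $[p^l,1]$. The sum in (12) is at most

$$\sum_{k=1}^l\Big(\mathbb E[\varphi^0(B_k)-\varphi^0(B_{k-1})]+\frac3l\Big)\le4.$$

*Heavy levels.* If $s$ is heavy at a record level $\alpha\ge P_s$, then $\mu_s\le R(\alpha)\le4l^2n_l\mu_s$. So α lies in the deterministic interval $[\mu_s/(e\lambda),\ 4l^2n_l\mu_s/\lambda]$. Let $k_1,\dots,k_2$ be the indices for which $[B_k,B_{k-1})$ meets it. By Lemma 6(1), $\ln(B_{k_1}/B_{k_2})\le C\ln(el)$.

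Since $\mathbb P[P_s\le\alpha]\le\alpha$, we have $0\le\mathbb E_k\ln(B_k/P_s)\le1$. The law of $K_s$ under $\mathbb E_{k_2}$ dominates its law under $\mathbb E_{k_1}$. So Lemma 6(3), which bounds the increments of ψ, gives

$$(\mathbb E_{k_2}-\mathbb E_{k_1})\,\psi(K_s)\le C+C\,\frac{1+\ln(B_{k_1}/B_{k_2})}{\ln(el)}\le C.$$

Lemma 4 now bounds the sum in (12) by a constant. ∎

### 5.4. Equal Weights

We prove the second part of Theorem 2. Fix λ and η. By (12),

$$\lambda\eta\,\mathbb P[M\ge e^\eta\lambda]\le\sum_s\mu_s\Sigma_s,\qquad\Sigma_s=\sum_k\mathbb E_k[\varphi(B_k)-\varphi(B_{k-1})].$$

For large $N$, record levels exceed $N^{-5}$. So the sum stops at the last $k_2\le l$ with $B_{k_2-1}\ge N^{-5}$, and $B_{k_2}\ge N^{-7}$ by Lemma 6(1). The Lipschitz property gives $\Sigma_s\le7\ln N$. Segments with $l\le N^{0.9}$ have total weight $O(N^{-0.2})$, so they are negligible.

Let $l>N^{0.9}$ and $k_1=\lceil pl-\sqrt{l\ln N}\rceil$. By the Lipschitz property and Hoeffding's inequality, the terms with $k<k_1$ sum to $o(1)$. There remain $O(\sqrt{l\ln N})$ terms.

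Call $t$ *opposite* if it meets $S_s$ and its direction is within $N^{-1/3}$ of the reverse of that of $s$. Both ends of $t$ are then within $O(N^{2/3})$ of the line of $s$. So the opposite tests weigh $O(N^{-2/3})$. Their arcs are disjoint from the arc of $s$, because $p<1/2$. The coupling of Lemma 4 can only decrease their counts, so $\mathbb P[P_t\le\alpha\mid K_s\ge k]\le\alpha$.

Summing over dyadic levels, we find that deleting the opposite tests changes each remaining term by $O(N^{-2/3}\ln N)$. The total change is $o(1)$.

By (11), the other tests have conflict $O(N^{1/3})$ with $s$. Under $\mathbb E_{k_1}$ and $\mathbb E_{k_2}$, the count $K_s$ is within $2\sqrt{l\ln N}$ of $pl$ except with probability $1/N$. Lemma 4 gives

$$\Sigma_s\le\eta+O\big(N^{1/3}\sqrt{\ln N/l}\big)+o(1)=\eta+o(1).$$

Thus $\limsup\mathbb P[M\ge e^\eta\lambda]\le1/\lambda$. Since $\lambda\ge1$ and η are arbitrary, the result follows. ∎

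## 6. A Family That Finds Structure in Noise

We prove Theorem 3. Let the $\theta_x$ be uniform in $\mathbb Z/16$. Take $d$ large and $L=2d\,16^d$. Among the first $L$ pixels choose disjoint blocks $D_1,\dots,D_d$ with $|D_i|=i\,16^i$. For a word $z$ of length at least $L$, let $y_i(z)\in\{0,\dots,15\}$ be its sum over $D_i$ modulo 16. Put $y(z)=\sum_iy_i(z)16^{-i}$.

For $L\le l<2L$, let $\zeta_l$ be $(l-L)/L$ truncated to $d$ hexadecimal digits. Every word $z$ of length $l$ with $y(z)=\zeta_l$ defines a test on the first $l$ pixels, with $A_{z,x}=\{z_x\}$. Give it weight $16^{d-l}/L$. The weights sum to 1, and $m\le16^{2L}$.

Given the image θ, choose the level

$$\alpha=16^{-l_0},\qquad l_0=L\,(1+y(\theta)).$$

For $1\le j\le L/2$, let $l_j$ be the least $l\ge l_0$ with $P(l-j,l)\le\alpha$. By minimality $P(l_j-j,l_j)>\alpha/16$, and so $b(l_j-j,l_j)\ge\alpha/32$. Suppose $l_j<2L$. Let $\pi_j$ be the probability that a uniform word of length $l_j$, at Hamming distance exactly $j$ from θ, has $y=\zeta_{l_j}$. The tests of length $l_j$ with exactly $j$ errors contribute at least

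$$\frac{16^d\,\pi_j}{32\,L}\tag{13}$$

to $F(\alpha)$. These sets of tests are disjoint for different $j$.

Let $i_0$ be a large constant. Take $i_0\le i\le d-2$ with $y_{i+1}(\theta)\le3$, and $j$ with

$$\frac3{10}\le\frac{j\,i\,16^i}{l_0}\le\frac13.\tag{14}$$

There are at least $L/(60\,i\,16^i)$ such $j$, and the ranges for different $i$ are disjoint.

For $L\le l\le3L$ we have $P(l-j,l)\le16^{-l}(15el/j)^j\le16^{-l+1.1\,ij}$. Hence $l_j-l_0\le\frac34L\,16^{-i}$. Since $y_{i+1}(\theta)\le3$, adding $(l_j-l_0)/L$ to $y(\theta)$ causes no carry into the first $i$ digits. So $l_j<2L$, and $\zeta_{l_j}$ has the same first $i$ digits as $y(\theta)$.

Choose the $j$ error positions uniformly, and let $e_r$ be the number that fall in $D_r$. By (14), $e_1+\dots+e_i$ has mean at most $16/45$. For $t\ge1$, the hypergeometric variable $e_{i+t}$ has mean at least $16^t/4$ and variance at most its mean. Chebyshev's inequality gives $\sum_t\mathbb P[e_{i+t}\le t]<0.47$. So with probability at least $1/6$,

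$$e_1=\dots=e_i=0\qquad\text{and}\qquad e_{i+t}\ge t+1\quad(1\le t\le d-i).$$

Given the positions, the digits are shifted independently. Digit $r$ is shifted by a sum of $e_r$ uniform nonzero residues, which takes each value with probability at least $(1-15^{1-e_r})/16$. Therefore

$$\pi_j\ge\frac{16^{i-d}}6\prod_{t\ge1}(1-15^{-t})\ge\frac{16^{i-d}}7.$$

Summing (13) over $j$ and then over $i$,

$$M\ge F(\alpha)\ge c\sum_{i=i_0}^{d-2}\frac{\mathbf 1_{\{y_{i+1}(\theta)\le3\}}}i.$$

The digits $y_i(\theta)$ are independent and uniform. The sum has mean $\frac14\ln d+O(1)$ and bounded variance. Finally $\ln\ln\ln m\le\ln d+O(1)$. ∎

## 7. Conclusion

For binomial tests on independent pixels, the level at which observed and expected counts are compared may be chosen after seeing the image. This costs a constant factor for alignments, and at most a power of $\ln\ln(m/\varepsilon)$ for any family with a common precision. The price cannot be removed altogether. Proposition 3 gives two geometric conditions, polynomial growth and bounded conflict, under which it stays bounded.

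We have not computed the constants $C_p$, and we make no claim that they beat $\ln m$ at ordinary image sizes. In practice the law of $M$ can be simulated once in noise, and Proposition 1 then applies to images of arbitrary content. The true order of the worst case, between $\ln\ln\ln m$ and $(\ln\ln m)^4$ for fixed ε, remains open.

## A. Appendix

Constants depend only on $p$. The ratio $r(j)=b(j+1)/b(j)$ is decreasing in $j$, and

$$1-r(j)=\frac{j-pl+1-p}{(1-p)(j+1)}.\tag{15}$$

Hoeffding's inequality (1963) bounds each tail at distance $y$ from $pl$ by $e^{-2y^2/l}$.

### A.1. Levels of Order $e^{-n}$

**Lemma 5.** *There is $c_0>0$ such that, in the notation of Section 4.1, the following hold for large $n$ and $e^{-2n}\le\alpha\le e^{-n}$, whenever $k_\alpha$ exists.*

1. *$k_\alpha\in I$.*
2. *$b(k)\le Ca\,\alpha\,e^{-c_0|\tau_k-\tau_{k_\alpha}|}$ for $k\ge k_\alpha$.*
3. *For $l\ge n^4$, $\tau_{k_\alpha}$ is within $C$ of a number that does not depend on $l$.*

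*Proof.* (1) Stirling's formula gives $b(j)\ge c\,l^{-1/2}e^{-C(j-pl)^2/l}$. Sum $\sqrt l$ terms, or use $P(k,l)\ge p^l$ when $k>l-\sqrt l$. This gives $P(k,l)\ge c\,e^{-C\tau_k^2/n}$ for $pl\le k\le l$. Hence $\tau_{k_\alpha}\le-c_0n$. Hoeffding's inequality applied to $k_\alpha-1$ gives $\tau_{k_\alpha}\ge-n-a$.

(2) By (15), $r(j)\le1-c_0a$ for $k_\alpha\le j<l$. It remains to show that $b(k_\alpha)\le Ca\alpha$. This is clear if $a$ is bounded below. For small $a$, (15) gives $r(j)\ge1-Ca$ for $k_\alpha\le j\le k_\alpha+1/a$. So $\alpha\ge P(k_\alpha,l)\ge c\,b(k_\alpha)/a$.

(3) For $k\in I$, the standardized deviation $z=|\tau_k|/\sqrt{np(1-p)}$ is of order $\sqrt n=o(l^{1/6})$. In this range $P(k,l)$ is asymptotic to the Gaussian tail at $z$ (see Feller, 1968, Chapter VII). The logarithm of that tail has derivative of order one in $\tau_k$, which gives the claim. ∎

### A.2. Increments of the Tail

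**Lemma 6.**

1. *$P(k-1,l)\le(2l/p)\,P(k,l)$ for $1\le k\le l$.*
2. *If $P(k,l)\ge\exp(-l^{1/3})$, then $P(k+1,l)\ge(1-Cl^{-1/3})\,P(k,l)$.*
3. *For $0\le j<l$,*

$$\frac1{l-j}\le\frac Cl+\frac C{\ln(el)}\,\ln\frac{P(j,l)}{P(j+1,l)}.$$

*Proof.* (1) follows from $r(j)\ge p/l$ for $j<l$.

(2) By (15), $r(j)\ge1-Cl^{-1/3}$ for $j\le pl+l^{2/3}$. Larger values of $j$ have total probability at most $\exp(-2l^{1/3})\le\exp(-l^{1/3})P(k,l)$.

(3) This is clear for $j<(1+p)l/2$. For other $j$,

$$\frac{P(j,l)}{P(j+1,l)}\ge\frac1{r(j)}\ge\frac{(1-p)\,l}{l-j}\ge2.$$

The logarithm is therefore at least $c\ln(el/(l-j))$. We conclude with $x\ln(el/x)\ge\ln(el)$ for $1\le x\le l$. ∎
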